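# Learning the Bandwidth in Bayesian Density Estimation on Manifolds: A Maximum Principle for Planar Shapes and the Cost of Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Dirichlet process mixture on a manifold is usually fitted by a Gibbs sampler that updates a bandwidth shared by all components. The log likelihood is concave in the mixing distribution, but not once the bandwidth is free. We show that the choice of kernel then decides the cost of the fit. On the planar shape space, every stationary point of the population likelihood of complex Watson mixtures, with unrestricted mixing distribution and finite bandwidth, gives the true density. The proof uses Hopf's maximum principle. We deduce a guarantee for the conditional Gibbs sampler with exact allocation step, started from the prior or from one cluster. If the true density is continuous and positive with a unique extrinsic mean, its draws are $L^1$ consistent after any number of sweeps growing faster than $(\log n)^2$. With the heat kernel, the same sampler can need $n^{1/4}$ sweeps from one cluster. With Pelletier's compactly supported kernels, on any compact manifold, there are smooth positive densities that the usual Gibbs samplers, started from the prior, miss for exponentially many sweeps with probability bounded away from zero.

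*Key words and phrases.* Planar shape space; Dirichlet process mixture; Complex Watson kernel; Maximum principle; Gibbs sampler; Burn-in.

## 1. Introduction

Kernel mixtures are a standard Bayesian model for the density of directions, shapes and other data on a compact manifold $M$. One writes

$$f(x;P,\sigma)=\int_M K(x;\mu,\sigma)P(d\mu), \tag{1.1}$$

gives $P$ a Dirichlet process (DP) prior, and gives the bandwidth $\sigma$ an independent prior. Bhattacharya and Dunson [3] asked that such a model have large support and be tractable to compute. They proved the Kullback–Leibler (KL) property for two kernels: the compactly supported kernel of Pelletier [16] on a general manifold, and the complex Watson (CW) kernel on the planar shape space $\Sigma_2^k$. Strong consistency was studied in [4]. Tractability was supported by simulations, and the CW kernel was preferred for its convenient formulas.

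The estimate that is reported, however, comes from a finite run of a Markov chain. We ask when that output is consistent, and whether the answer depends on the kernel.

Much is known about computation for Gaussian mixtures with a known scale. With a fixed number of components the likelihood has bad local maxima (Jin et al. [11]), and Gibbs sampling can be very slow (Tosh and Dasgupta [21]). Global guarantees have been given for a symmetric two-component model (Mou et al. [15]), for overparametrized gradient EM with separated components (Zhou et al. [24]), and for gradient flows over all mixing distributions (Yan, Wang and Rigollet [22]). Ascolani, Manildo and Zanella [2] derive scaling limits for mixture samplers, and Franzolini and Gaffi [8] bound the cost of one iteration of DP slice samplers.

For fixed $\sigma$ the log likelihood is concave in $P$, so a fit that no new component can improve is optimal (Lindsay [14]). This reasoning fails when $\sigma$ is learned. The sampler may reach the best fit at a coarse bandwidth and find no reason to refine it. We show that whether this happens depends on the kernel.

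For the CW kernel it never happens. At any finite bandwidth, a wrong density can be improved to first order, either by adding a component or by decreasing the bandwidth (Theorem 4.1). Suppose the true density is continuous and positive with a unique extrinsic mean. Then the conditional Gibbs sampler of Section 2.2, started with at most $\sqrt n$ atoms and a fixed bandwidth, attains any given $L^1$ accuracy in $O(\log^2 n)$ sweeps (Theorem 5.1). Within the same class of densities, the heat kernel can require $n^{1/4}$ sweeps from one cluster (Theorem 5.3). Pelletier's kernel can require $e^{cn}$ sweeps from the prior, with probability bounded away from zero (Theorem 2.1 and Proposition 2.2). Thus the two kernels of [3] behave very differently once they are computed.

The upper bound concerns the accuracy of the draws. It does not assert that the chain has mixed, and its constant is not explicit. It is proved for exact allocation of the observations, and we have not proved it for the slice implementation in [3]. The exponential lower bound covers both.

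Several ideas are borrowed. The comparison of Gibbs sampling with the EM algorithm [6] is classical; see Sahu and Roberts [18]. Growth of mass where Lindsay's gradient function exceeds one underlies [22], and the ascent property of mean shift on spheres is treated by Zhang and Chen [23]. The closest precedent we know for our use of an elliptic equation is the representation of the von Mises–Fisher law as a Brownian exit distribution; see Kent [12].

Section 2 describes the model and the samplers on a general manifold and gives the exponential lower bound. Section 3 recalls the planar shape space, and Section 4 proves the maximum principle. Section 5 states the results on the number of sweeps, and Section 6 applies them to classification. The longer proofs are in the Appendix.

## 2. Mixtures with unknown bandwidth on a general manifold

Let $M$ be a compact connected Riemannian manifold of dimension $d$, with geodesic distance $d_g$ and injectivity radius $r_*$. All densities are taken with respect to the volume measure $V$, normalized to have mass one.

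**2.1. Mixture density models.** The kernel in (1.1) is jointly continuous and is a density in $x$. The prior is $\Pi=DP(\alpha P_0)\otimes\pi_1$, where $P_0$ and $\pi_1$ have continuous positive densities. The data $X_1,\dots,X_n$ are iid with a positive density $f_0$. For $z=(P,\sigma)$ write $f_z=f(\cdot\,;P,\sigma)$. The unnormalized posterior is

$$\Lambda_n(dz)=\prod_{i=1}^n\frac{f_z(X_i)}{f_0(X_i)}\,\Pi(dz).$$

**2.2. Posterior computation.** One sweep of the *conditional sampler* takes a state $(P,\sigma)$, with $P$ discrete, to $(P',\sigma')$ as follows.

1. Independently for each $i$, draw an atom $\theta_i$ of $P$, choosing $\mu$ with probability $P\{\mu\}K(X_i;\mu,\sigma)/f_z(X_i)$. Observations with the same atom form a cluster.
2. For each cluster $\mathcal C$, draw a new location from the law proportional to $\prod_{i\in\mathcal C}K(X_i;\mu',\sigma)P_0(d\mu')$. Call it the *successor* of the old atom, and let $\theta_i'$ be the new location of observation $i$.
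3. Draw $\sigma'$ from the law proportional to $\prod_iK(X_i;\theta_i',\sigma')\pi_1(d\sigma')$.
4. Draw $P'$ from $DP(\alpha P_0+\sum_i\delta_{\theta_i'})$.

The sweep preserves $\Lambda_n$. Steps 2 and 3 are those of [3, Section 2.3]. Step 1 replaces the slice move used there by an exact draw. Step 4 uses Ferguson's posterior [7] without stick-breaking labels, as in [9]. No truncation is needed: step 1 can be done by rejection from $P$, generating atoms as they are required.

We write $z_t$ for the state at time $t$ and $f^{(t)}=f_{z_t}$. Probabilities refer to the data and the chain together unless stated otherwise.

For the lower bound we allow any *Gibbs-type sampler*. This is a chain on $(P,\sigma,\theta_1,\dots,\theta_n)$ and possibly auxiliary variables, in which every step preserves the posterior and leaves unchanged either $\sigma$ or $(\theta_1,\dots,\theta_n)$. The class includes the conditional sampler, the slice sampler of [3] and the Pólya urn sampler [5]; variables that a step integrates out are regarded as redrawn after it. *Starting from the prior* means drawing $z$ from $\Pi$ and the other variables from their conditional posterior. If the likelihood of $z$ vanishes, any convention may be used.

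**2.3. Nested kernels.** Let $\mathcal F_\sigma$ be the set of all mixtures (1.1) with bandwidth $\sigma$. Call the kernel *nested* if $\mathcal F_\sigma\subseteq\mathcal F_{\sigma'}$ whenever $\sigma'<\sigma$.

THEOREM 2.1. *Let $\sigma$ range over $(0,\bar\sigma]$ and let $K$ be symmetric in $(x,\mu)$. Suppose there is a continuous $u(x,\mu)$ such that $e(\sigma)=\int u(x,\mu)K(x;\mu,\sigma)V(dx)$ is independent of $\mu$ and strictly increasing. If $K$ is not nested, there is a nonempty set of continuous positive densities $f_0$, open in the supremum norm, each having the following property. There are $\epsilon,c,p>0$ such that every Gibbs-type sampler started from the prior satisfies*

$$\liminf_{n\to\infty}\Pr\{\|f^{(t)}-f_0\|_1\ge\epsilon\text{ at all steps }t\le e^{cn}\}\ge p .$$

Pelletier's kernel, equation (2.1) of [3], is the density of $\exp_\mu(\sigma Y)$, where $Y$ has a continuous, radial, compactly supported density on $\mathbb R^d$. Scale $Y$ so that its support has outer radius one, and take $\bar\sigma<r_*$. This kernel is continuous and symmetric [3], and the condition on $u$ holds with $u=d_g^2$.

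PROPOSITION 2.2. *Pelletier's kernel is not nested, whatever the manifold and the law of $Y$.*

For this kernel the posterior is weakly consistent at every continuous positive density [3, Corollary 2.3]. The failure in Theorem 2.1 is therefore computational. Both results are proved in Section 7.1.

## 3. The planar shape space $\Sigma_2^k$

Let $m=k-2\ge1$. The space $\Sigma_2^k=\mathbb{CP}^m$ consists of unit vectors in $\mathbb C^{m+1}$ modulo phase. It has dimension $2m$ and Riemannian volume $\pi^m/m!$. Put

$$J(x)=xx^*,\qquad \omega(x,\mu)=|x^*\mu|^2=\operatorname{tr}\{J(x)J(\mu)\}=\cos^2d_g(x,\mu).$$

Then $|\nabla_x\omega|^2=4\omega(1-\omega)$, and $\omega(\cdot,\mu)$ has the Beta$(1,m)$ law under $V$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar A=\int Jf_0\,dV$. The extrinsic mean of $f_0$ is unique exactly when $\lambda_1>\lambda_2$ [3, Proposition 4.1].

We parametrize the CW kernel by $\kappa=1/\sigma$, and write $z=(P,\kappa)$:

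$$K_\kappa(x,\mu)=\exp\{\kappa\,\omega(x,\mu)-\psi(\kappa)\}.$$

The function $\psi$ has $\psi''>0$, and $\psi'$ increases from $1/(m+1)$ to $1$ on $(0,\infty)$. The beta law gives

$$\psi(\kappa)=\kappa-m\log\kappa+\log m!+o(1),\qquad\kappa\to\infty. \tag{3.1}$$

As in [3, Section 6.1], $\kappa$ has a gamma prior. If $P_0$ is a CW law, step 2 of the sampler is a complex Bingham draw.

## 4. Stationary points of the Watson likelihood

For a probability measure $F_0$ on $\Sigma_2^k$ define

$$\ell(z)=\int\log f_z\,dF_0,\qquad D_z(\mu)=\int\frac{K_\kappa(x,\mu)}{f_z(x)}F_0(dx).$$

The derivative of $\ell$ as $P$ moves towards $\delta_\mu$ is $D_z(\mu)-1$. Thus $z$ is *stationary* when $D_z\le1$ everywhere and $\partial_\kappa\ell(z)=0$.

THEOREM 4.1. *Let $F_0$ and $P$ be any probability measures on $\Sigma_2^k$, and let $0<\kappa<\infty$. If $D_z\le1$ everywhere, then either $f_z$ is the density of $F_0$ or $\partial_\kappa\ell(z)>0$. In particular, every stationary point gives the true distribution.*

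PROOF. Consider the signed measure $\nu=F_0/f_z-V$ and the function

$$U(w)=\int\exp(|w^*x|^2)\,\nu(dx),\qquad w\in\mathbb C^{m+1}=\mathbb R^{2m+2}.$$

For a unit vector $\mu$ and any $\kappa'>0$,

$$U(\sqrt{\kappa'}\mu)=e^{\psi(\kappa')}\Big\{\int\frac{K_{\kappa'}(x,\mu)}{f_z(x)}F_0(dx)-1\Big\}. \tag{4.1}$$

Hence $U\le0$ on the sphere $|w|^2=\kappa$.

For fixed $x$, the integrand of $U$ equals $\exp(a^2+b^2)$, where $a,b$ are orthonormal real coordinates of $w$ along the complex line through $x$. Differentiating gives

$$\tfrac14\Delta U-\tfrac12\,w\cdot\nabla U-U=0. \tag{4.2}$$

This equation excludes a positive interior maximum, so $U\le0$ on the ball $|w|^2\le\kappa$. By the strong maximum principle, either $U\equiv0$ on the ball or $U<0$ in its interior. In the second case, Hopf's lemma says that the outward derivative of $U$ is strictly positive at each of its boundary zeros. See [10, Lemma 3.4 and Theorem 3.5].

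Suppose $U<0$ in the interior. Since $\int D_z\,dP=1$ and $D_z\le1$, we have $D_z(\mu)=1$ for $P$-almost every $\mu$. For each such $\mu$, the point $\sqrt\kappa\mu$ is a boundary zero, and (4.1) gives $\int\partial_\kappa K_\kappa(x,\mu)f_z(x)^{-1}F_0(dx)>0$. Integrating against $P$ gives $\partial_\kappa\ell(z)>0$.

Suppose instead that $U\equiv0$ on the ball. Its Taylor expansion shows that $\nu$ annihilates every polynomial of bidegree $(j,j)$ in $(x,\bar x)$, for every $j\ge0$. These span a dense subspace of $C(\Sigma_2^k)$ by the Stone–Weierstrass theorem. Hence $\nu=0$. $\square$

REMARK 4.1. The theorem also holds for the von Mises–Fisher kernel on a sphere. Use $U(w)=\int e^{w\cdot x}\nu(dx)$ on $|w|\le\kappa$, with $\Delta U=U$ in place of (4.2).

REMARK 4.2. The Gaussian analogue is false. Take $F_0=\frac12N(-a,1)+\frac12N(a,1)$ with $a\neq0$, $P=\delta_0$, and kernel variance $v=1+a^2$. The derivative in $v$ vanishes, and $D(\mu)=\cosh(a\mu/v)\exp\{-a^2\mu^2/(2v^2)\}\le1$.

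## 5. Density estimation on $\Sigma_2^k$ in finitely many sweeps

For a discrete $P$, let $N(P)$ be the least number of atoms that carry mass at least $1-n^{-2}$.

THEOREM 5.1. *Let $f_0$ be a continuous, strictly positive density on $\Sigma_2^k$ with a unique extrinsic mean. Run the conditional sampler with the CW kernel and a gamma prior on $\kappa$. Let the initial state $(P,\kappa)$, which may depend on the data, have $N(P)\le\sqrt n$ and $\kappa$ in a fixed compact interval $I_0\subset(0,\infty)$.*

*(a) For each $\epsilon>0$ there is a constant $C$, depending on $\epsilon,f_0,k,I_0$ and the prior, such that*

$$\sup_{t\ge C\log^2n}\Pr\{\|f^{(t)}-f_0\|_1>\epsilon\}\to0 .$$

*(b) If $T_n/\log^2n\to\infty$, then $\sup_{t\ge T_n}E\|f^{(t)}-f_0\|_1\to0$. This also holds for the sampler started from the prior.*

The mechanism is as follows. A sweep is close to an EM step. If EM nearly stalls at a wrong density, Theorem 4.1 supplies a region where $D_z>1$. Step 4 places atoms of mass of order $1/n$ there, and these grow geometrically until the fit changes. A sharp logarithmic Sobolev inequality prevents the bandwidth from collapsing before the fit is good.

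At most one factor of $\log n$ can be removed.

PROPOSITION 5.2. *In Theorem 5.1, suppose that $f_0$ is not a single CW density and that the initial $P$ has one atom. There are $\epsilon,c>0$ such that, with probability tending to one, $\|f^{(t)}-f_0\|_1\ge\epsilon$ for all $t\le c\log n$.*

The heat kernel is the other natural analogue of the Gaussian on $\Sigma_2^k$. It is nested, by the semigroup property. The next result shows that nesting does not suffice for Theorem 5.1.

THEOREM 5.3. *Let $K(\cdot\,;\mu,\sigma)$ be the heat kernel of $\Sigma_2^k$ at time $\sigma\in(0,\infty)$. For every $(o,\sigma_0)$ there is a smooth positive density $f_0\ne K(\cdot\,;o,\sigma_0)$, with a unique extrinsic mean, for which the conditional sampler started at $(\delta_o,\sigma_0)$ satisfies*

$$\max_{t\le n^{1/4}}\|f^{(t)}-K(\cdot\,;o,\sigma_0)\|_1\to0\quad\text{in probability.}$$

## 6. Application to classification

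In [3, Section 8], skulls are classified by fitting a CW mixture to each group and inserting the estimates in Bayes' rule. Suppose the groups have known probabilities $p_j$ and densities $f_j$ satisfying the assumptions of Theorem 5.1. For group $j$, run the sampler of that theorem on a sample of size $n_j\to\infty$. Let $\hat f_j$ average any prespecified number of draws after a burn-in growing faster than $\log^2n_j$.

By the triangle inequality, $E\|\hat f_j-f_j\|_1\to0$. The rule that maximizes $p_j\hat f_j$ has error probability at most the Bayes error plus $\sum_jp_j\|\hat f_j-f_j\|_1$. The classifier computed from these finite runs therefore attains the Bayes error in the limit.

## 7. Appendix

Constants $c,C$ may change from line to line and never depend on $n$. Matrix norms are Frobenius norms.

### 7.1. Proofs of Theorem 2.1 and Proposition 2.2

PROOF OF THEOREM 2.1. The map $(P,\sigma)\mapsto f_z$ is continuous into $C(M)$ when $P$ has the weak topology. So the union of the $\mathcal F_\sigma$ over a compact interval is compact.

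Choose $\sigma_2<\sigma_1$ and $f_1\in\mathcal F_{\sigma_1}\setminus\mathcal F_{\sigma_2}$. By symmetry of $K$, the uniform density lies in $\mathcal F_{\sigma_1}$. Mixing in a little of it, we may assume $f_1>0$. By compactness there is $\sigma_3<\sigma_2$ such that $f_1$ is not in $\mathcal V=\bigcup_{\sigma_3\le\sigma\le\sigma_2}\mathcal F_\sigma$.

Again by compactness, there are $\rho>0$ and finitely many continuous $h_j$, with $\int\sqrt{h_jf_1}\,dV\le1-2\rho$, such that each member of $\mathcal V$ lies below some $h_j$. For $f_0$ close to $f_1$ we have $\int\sqrt{h_jf_0}\,dV\le1-\rho$. Markov's inequality for $\prod_i(h_j/f_0)^{1/2}(X_i)$ then gives $\Lambda_n\{\sigma_3\le\sigma\le\sigma_2\}\le e^{-\rho n}$ with probability tending to one.

Extend $\Lambda_n$ to all variables of the sampler through their conditional posterior. Put $\bar u=n^{-1}\sum_iu(X_i,\theta_i)$ and $e_*=\{e(\sigma_2)+e(\sigma_3)\}/2$, and let

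$$B=\{\sigma_3\le\sigma\le\sigma_2\}\cup\{\sigma\ge\sigma_2,\ \bar u\le e_*\}\cup\{\sigma\le\sigma_3,\ \bar u\ge e_*\}.$$

The expected $\Lambda_n$-mass of the last two sets is their probability under the Bayesian model. Hoeffding's inequality, applied given $\sigma$ and the $\theta_i$, makes this exponentially small. Thus $\Lambda_n(B)\le e^{-3cn}$ with probability tending to one, for a $c>0$ that is the same for all $f_0$ near $f_1$.

The set $\mathcal A=\bigcup_{\sigma\ge\sigma_2}\mathcal F_\sigma$ is compact, so it has no interior among continuous positive densities. Take any $f_0\notin\mathcal A$ near $f_1$ with $\sup|\log(f_0/f_1)|<c/2$. Such densities form a nonempty open set. Let $\epsilon>0$ be the $L^1$ distance from $f_0$ to $\mathcal A$.

The open set $O=\{z:\sigma>\sigma_2,\ \sup|\log(f_z/f_1)|<c/2\}$ has prior probability $p>0$. The initial law restricted to $O$ is at most $e^{cn}\Lambda_n$, and each step preserves this bound. A step that takes $\sigma$ from above $\sigma_2$ to at most $\sigma_2$ leaves $\bar u$ unchanged, so it begins or ends in $B$. The chance of starting in $O$ and making such a step by time $e^{cn}$ is therefore at most $(e^{cn}+1)e^{-2cn}+o(1)$. Without such a step, $f^{(t)}$ remains in $\mathcal A$. $\square$

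PROOF OF PROPOSITION 2.2. Fix $o\in M$ and $\sigma_1<\min(\bar\sigma,r_*/4)$. Suppose $K(\cdot\,;o,\sigma_1)=f(\cdot\,;P,\sigma)$ with $\sigma<\sigma_1$.

For $\mu$ in the support of $P$, the sphere of radius $\sigma$ about $\mu$ must lie within distance $\sigma_1$ of $o$. In particular $d_g(o,\mu)\le2\sigma_1$. The geodesic from $o$ to $\mu$, prolonged by $\sigma$, is then still minimizing. Hence $d_g(o,\mu)\le\sigma_1-\sigma$.

The function $\phi(\mu,\sigma)=E\,d_g^2(o,\exp_\mu(\sigma Y))$ is smooth near $(o,\sigma_1)$, and $\phi(o,\sigma)=\sigma^2E|Y|^2$. Move $\mu$ from $o$ with velocity $v$, transporting $Y$ in parallel. By the first variation formula, the squared distance has derivative $2\sigma\langle Y,v\rangle$, which has mean zero. So $\phi(\mu,\sigma)\le\sigma^2E|Y|^2+Cd_g^2(o,\mu)$. Integrating against $P$ gives

$$(\sigma_1^2-\sigma^2)E|Y|^2\le C(\sigma_1-\sigma)^2,$$

which is false for $\sigma$ close to $\sigma_1$. $\square$

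### 7.2. The population EM step

In Sections 7.2–7.5 the assumptions of Theorem 5.1 hold. Put $r=f_0/f_z$ and $L(z)=\int f_0\log r\,dV$. Define the probability measure

$$q(dx,d\mu)=r(x)K_\kappa(x,\mu)V(dx)P(d\mu).$$

Its marginals are $f_0V$ and $Q=D_zP$. Let

$$A_\mu=D_z(\mu)^{-1}\int J(x)r(x)K_\kappa(x,\mu)V(dx),\qquad G_\mu=\lambda_{\max}(A_\mu)\,\mathrm{Id}-A_\mu,$$

$$\bar\omega=\int\operatorname{tr}\{A_\mu J(\mu)\}\,dQ,\qquad\bar\lambda=\int\lambda_{\max}(A_\mu)\,dQ .$$

Each $A_\mu$ is positive definite with trace one, and $\int A_\mu\,dQ=\bar A$. Hence $1/(m+1)<\lambda_1\le\bar\lambda<1$. Define $\kappa^+=\kappa^+(z)$ by $\psi'(\kappa^+)=\bar\lambda$. Then

$$\kappa^+\ge\kappa_*:=(\psi')^{-1}(\lambda_1)>0 .$$

The gain of an EM step in the complete-data log likelihood is

$$g(z)=\int\log D_z\,dQ+\kappa(\bar\lambda-\bar\omega)+\big[\{\kappa^+\bar\lambda-\psi(\kappa^+)\}-\{\kappa\bar\lambda-\psi(\kappa)\}\big]. \tag{7.1}$$

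The three terms come from the weights, the locations and the concentration, and each is nonnegative. The functions $L$, $g$, $\kappa^+$ and $\sup D_z$ are continuous in $z$.

We have $\partial_\kappa\ell=\bar\omega-\psi'(\kappa)$, which vanishes when $g(z)=0$. Theorem 4.1 and compactness therefore give, for each compact $I\subset(0,\infty)$ and each $\epsilon>0$, a $\gamma\in(0,1)$ such that

$$\max\{g(z),\ \sup_\mu\log D_z(\mu)\}\ge\gamma\qquad\text{if }\kappa\in I,\ L(z)\ge\epsilon. \tag{7.2}$$

Large $\kappa$ needs another argument. Write $\mathcal I(p)=\int|\nabla p|^2/p\,dV$. The next inequality is a known small-scale property of compact manifolds (compare [17, Section 3]); we include a proof.

LEMMA 7.1. *For each $\delta>0$ there is $B_\delta$ such that every smooth positive density $p$ on $\Sigma_2^k$ satisfies*

$$\int p\log p\,dV\le m\log\frac{\mathcal I(p)+B_\delta}{4em}-\log m!+\delta .$$

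PROOF. Stam's inequality [20] states that a density $h$ on $\mathbb R^d$ satisfies $\int h\log h\le\frac d2\log\{(2\pi ed)^{-1}\int|\nabla h|^2/h\}$. Choose finitely many smooth $\chi_j$ with $\sum\chi_j^2=1$, supported in charts where the metric is sufficiently close to Euclidean. Put $a_j=\int p\chi_j^2\,dV$ and $p_j=p\chi_j^2/a_j$.

Stam's inequality in the chart, with $d=2m$ and total volume $\pi^m/m!$, gives the asserted bound for each $p_j$. Moreover,

$$\sum a_j\mathcal I(p_j)=\mathcal I(p)+4\int p\sum|\nabla\chi_j|^2dV\le\mathcal I(p)+C .$$

Since $p=\sum a_jp_j$, convexity of $p\log p$ and concavity of the logarithm finish the proof. $\square$

LEMMA 7.2. *For each $\epsilon>0$ there are $\bar\kappa,\bar\gamma>0$ such that $g(z)\ge\bar\gamma$ whenever $\kappa\ge\bar\kappa$ and $L(z)\ge\epsilon$.*

PROOF. Take a sequence with $\kappa\to\infty$ and $g\to0$. We show that $L\to0$.

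Put $a=\kappa(1-\bar\omega)$. For fixed $v\in(0,1)$, (7.1) and (3.1) give

$$g\ge(v-1)\kappa\bar\omega-\psi(v\kappa)+\psi(\kappa)=(1-v)a+m\log v+o(1).$$

Letting $v\uparrow1$ shows that $\limsup a\le m$. Also $L=\int\log D_z\,dQ+E_q\log(r/D_z)$, and the first term is at most $g$. It remains to bound the second.

Choose a smooth density $h$ with $|\log(f_0/h)|\le\delta$. Define $\tilde r,\tilde D,\tilde q,\tilde Q$ with $h$ in place of $f_0$. The function $\varphi(u,v)=u\log(u/v)-u+v$ is nonnegative and satisfies

$$\varphi(bu,v)=b\varphi(u,v)+bu\log b+(1-b)v .$$

For each $\mu$, the integral $\int\varphi(r,v)K_\kappa(\cdot,\mu)\,dV$ is minimized at $v=D_z(\mu)$. Substituting $v=\tilde D(\mu)$ and $b=f_0/h$, and integrating against $P$, gives

$$E_q\log(r/D_z)\le e^\delta E_{\tilde q}\log(\tilde r/\tilde D)+2\delta. \tag{7.3}$$

Let $p_\mu=\tilde rK_\kappa(\cdot,\mu)/\tilde D(\mu)$. Then

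$$E_{\tilde q}\log(\tilde r/\tilde D)=\iint p_\mu\log p_\mu\,dV\,d\tilde Q-E_{\tilde q}\log K_\kappa .$$

By (3.1), $-E_{\tilde q}\log K_\kappa\le e^\delta a-m\log\kappa+\log m!+o(1)$. Since $E_{\tilde q}(\nabla_x\log K_\kappa\mid x)=\nabla\log f_z$,

$$\int\mathcal I(p_\mu)\,d\tilde Q=\mathcal I(h)+E_{\tilde q}|\nabla_x\log K_\kappa-\nabla\log f_z|^2\le\mathcal I(h)+E_{\tilde q}|\nabla_x\log K_\kappa|^2\le\mathcal I(h)+4\kappa e^\delta a .$$

Apply Lemma 7.1 and Jensen's inequality. The terms $m\log\kappa$ and $\log m!$ cancel, leaving

$$\limsup E_{\tilde q}\log(\tilde r/\tilde D)\le m(\delta-1+e^\delta)+\delta .$$

Insert this in (7.3) and let $\delta\to0$. $\square$

### 7.3. One sweep of the sampler

Put $\eta=(\log n)^{-3}$. With probability tending to one,

$$\Big|n^{-1}\sum_ih(X_i)-\int hf_0\,dV\Big|\le\eta\quad\text{for every 1-Lipschitz }h. \tag{7.4}$$

Indeed, a partition into $O(\sqrt n)$ cells of diameter $O(n^{-1/(4m)})$ shows that the expected supremum is $O(n^{-c})$. In Sections 7.3 and 7.4 we condition on data satisfying (7.4) and take $n$ large.

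In the next two lemmas, a sweep takes $z$ to $z'$, with $\kappa$ in a compact interval $I\subset(0,\infty)$ on which the constants may depend. Then $K_\kappa$, $f_z$ and $D_z$ are uniformly Lipschitz, and bounded above and away from zero.

LEMMA 7.3. *Let $\mu$ be an atom with $s=nP\{\mu\}\ge1$. Except with probability $Ce^{-cs^{1/3}}$, it has a successor $\mu'$, and $s'=nP'\{\mu'\}$ satisfies*

$$\Big|\frac{s'}{sD_z(\mu)}-1\Big|+\operatorname{tr}\{G_\mu J(\mu')\}\le C(s^{-1/3}+\eta). \tag{7.5}$$

PROOF. We may assume that $s$ is large. The matrix $S=\sum_{i:\theta_i=\mu}J(X_i)$ is a sum of independent bounded terms, and its entries have variance $O(s)$. By (7.4) its mean is $sD_z(\mu)A_\mu+O(s\eta)$. Bernstein's inequality gives, outside an event of the stated probability,

$$S=sD_z(\mu)\{A_\mu+O(s^{-1/3}+\eta)\}. \tag{7.6}$$

The law of $\mu'$ is proportional to $\exp[\kappa\operatorname{tr}\{SJ(\mu')\}]P_0(d\mu')$. On a ball of radius $1/s$, the exponent is within $C$ of its maximum. Hence $\operatorname{tr}\{SJ(\mu')\}\ge\lambda_{\max}(S)-s^{2/3}$ except with probability $Cs^{2m}e^{-\kappa s^{2/3}}$. With (7.6), this bounds the second term of (7.5).

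Finally, $P'\{\mu'\}$ is a ratio of gamma variables with shapes $\operatorname{tr}S$ and $n+\alpha$. Each has relative error at most $s^{-1/3}$, except with probability $Ce^{-cs^{1/3}}$. This bounds the first term. $\square$

Define $\rho(z,z')=\sup_\mu|\log D_z(\mu)-\log D_{z'}(\mu)|$.

LEMMA 7.4. *If $N(P)\le2\sqrt n$, then the following hold except with probability $C/n$.*

*(a) At most $N(P)$ clusters are formed, $N(P')\le N(P)+C\log n$, and $|\kappa'-\kappa^+(z)|\le C\eta$.*

*(b) $L(z)-L(z')\ge g(z)-C\eta$.*

*(c) $\rho(z,z')^2\le C\{L(z)-L(z')+C\eta\}$.*

PROOF. (a) The chance that some observation chooses an atom outside the $N(P)$ largest is at most $Cn\cdot n^{-2}$. In step 4 we can write

$$P'=\beta P^*+(1-\beta)P^{**}, \tag{7.7}$$

where $P^{**}$ sits on the cluster locations, while $\beta\sim\mathrm{Beta}(\alpha,n)$ and $P^*\sim DP(\alpha P_0)$ are independent of each other and of the past. The mass of $P^*$ beyond $j$ sticks has mean $\{\alpha/(1+\alpha)\}^j$. This gives the bound on $N(P')$.

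Call an atom heavy if $nP\{\mu\}\ge n^{1/4}$. The other atoms have total mass $O(n^{-1/4})$. We may assume that (7.5) and (7.6) hold for all heavy atoms. Let $T\mu$ be the successor of $\mu$ if $\mu$ is heavy, and $T\mu=\mu$ otherwise. Then

$$\int\operatorname{tr}\{G_\mu J(T\mu)\}\,dQ\le C\eta,\qquad\|P'-Q\circ T^{-1}\|_{TV}\le C\eta, \tag{7.8}$$

and $\hat\omega=n^{-1}\sum_i\omega(X_i,\theta_i')=\bar\lambda+O(\eta)$.

The likelihood of $\kappa'$ is $\exp[n\{\kappa'\hat\omega-\psi(\kappa')\}]$, and $\bar\lambda$ stays in a compact subset of $(1/(m+1),1)$. Since $\psi''>0$, the draw $\kappa'$ is within $\eta$ of the maximizer except with probability $Cne^{-cn\eta^2}$. This proves (a).

(b) Let $z''=(Q\circ T^{-1},\kappa')$ and

$$\xi(x,\mu)=\log\{D_z(\mu)K_{\kappa'}(x,T\mu)/K_\kappa(x,\mu)\}.$$

Then $f_{z''}(x)/f_z(x)=E_q(e^\xi\mid x)$. Therefore $L(z)-L(z'')=E_q\xi+\Gamma$, where

$$\Gamma=\int f_0\{\log E_q(e^\xi\mid x)-E_q(\xi\mid x)\}\,dV\ge0 .$$

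By (7.8) and (a), $E_q\xi=g(z)+O(\eta)$ and $L(z'')=L(z')+O(\eta)$. For a suitable $C$ we obtain

$$\mathcal E:=L(z)-L(z')+C\eta\ \ge\ g(z)+\Gamma+\eta ,$$

which proves (b).

(c) The three terms of (7.1), with Pinsker's inequality and $\psi''>0$, give

$$\|Q-P\|_{TV}^2+\int\operatorname{tr}\{G_\mu J(\mu)\}\,dQ+|\kappa'-\kappa|^2\le C\mathcal E. \tag{7.9}$$

It remains to control the displacements $H_\mu=J(T\mu)-J(\mu)$.

Since $\xi$ is bounded, $\Gamma\ge c\int f_0\operatorname{Var}_q(\xi\mid x)\,dV$. The conditional laws $q(d\mu\mid x)$ are uniformly equivalent to $Q$, so

$$\iiint\{\xi(x,\mu)-\xi(x,\nu)\}^2\,V(dx)Q(d\mu)Q(d\nu)\le C\mathcal E .$$

As a function of $x$, the difference in braces is a constant plus $\operatorname{tr}\{BJ(x)\}$, where

$$B=\kappa(H_\mu-H_\nu)+(\kappa'-\kappa)\{J(T\mu)-J(T\nu)\}.$$

This Hermitian matrix has trace zero. Hence $\operatorname{tr}\{BJ(x)\}$ has $V$-mean zero and variance at least $c\|B\|^2$. With (7.9), it follows that

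$$\iint\|H_\mu-H_\nu\|^2\,dQ\,dQ\le C\mathcal E. \tag{7.10}$$

Since $0\le G_\mu\le\mathrm{Id}$,

$$\operatorname{tr}(G_\mu H_\nu^2)=\|G_\mu^{1/2}H_\nu\|^2\le4\operatorname{tr}\{G_\mu J(T\mu)\}+4\operatorname{tr}\{G_\mu J(\mu)\}+2\|H_\mu-H_\nu\|^2 .$$

Integrate in $\mu$ and $\nu$, using (7.8)–(7.10) and $\int G_\mu\,dQ\ge\lambda_1\mathrm{Id}-\bar A$. This gives

$$\int\operatorname{tr}\{(\lambda_1\mathrm{Id}-\bar A)H_\nu^2\}\,dQ\le C\mathcal E .$$

The matrix $H_\nu$ has trace zero and rank at most two. So $H_\nu^2$ is $\frac12\|H_\nu\|^2$ times a projection of rank two, and the last integrand is at least $\frac12(\lambda_1-\lambda_2)\|H_\nu\|^2$. Because the extrinsic mean is unique, $\int\|H_\nu\|^2dQ\le C\mathcal E$.

Together with (7.8) and (7.9), this yields $\sup|f_{z'}-f_z|+|\kappa'-\kappa|\le C\sqrt{\mathcal E}$, and (c) follows. $\square$

### 7.4. Reaching the true density

LEMMA 7.5. *Fix $\epsilon>0$ and let $\tau=\min\{t:L(z_t)<\epsilon\}$. There are a constant $C$ and a compact interval $I\subset(0,\infty)$ such that, with probability tending to one, $\tau\le C\log^2n$ and every state up to time $\tau$ has $\kappa\in I$ and $N(P)\le2\sqrt n$.*

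PROOF. Write $z_t=(P^{(t)},\kappa_t)$. We consider only times $t\le(\log n)^{5/2}$, so that $t\eta\to0$. Since $f_z\ge e^{-\kappa}$, we have $L(z_0)\le L_0$ for a constant $L_0$.

*Step 1: the concentration stays bounded.* Take $\bar\kappa,\bar\gamma$ from Lemma 7.2 and an integer $R>(L_0+1)/\bar\gamma$. Put $b_-=\min(\min I_0,\kappa_*/2)$, $b_0=\max(\max I_0,\bar\kappa)$ and

$$b_{j+1}=1+\max\big[b_j,\ \sup\{\kappa^+(z):b_-\le\kappa\le b_j\}\big].$$

These numbers are finite by compactness. Let $I=[b_-,b_R]$. Let $\zeta$ be the first $t$ at which the sweep producing $z_t$ violates a conclusion of Lemma 7.4 for this $I$.

We claim that $\kappa_t\in I$ and $N(P^{(t)})\le2\sqrt n$ whenever $t\le\tau$ and $t<\zeta$. Only the bound $\kappa_t\le b_R$ does not follow at once from Lemma 7.4(a). If it first fails at $t$, then $\kappa_{t-j}>b_{R-j}\ge\bar\kappa$ for $j=1,\dots,R$. Lemmas 7.2 and 7.4(b) then give $L(z_t)\le L_0-R\bar\gamma+Ct\eta<0$, which is impossible. The claim follows, and Lemma 7.4 gives

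$$\Pr\{\zeta\le\min(\tau,(\log n)^{5/2})\}\to0. \tag{7.11}$$

*Step 2: progress in a window.* Take $\gamma$ from (7.2), and put $W=\lceil4\gamma^{-1}\log n\rceil+2$ and $\tau'=\min(\tau,\zeta)$. We show that there are $p,c_1>0$ such that, given the past at any time $t<\tau'$, with probability at least $p$,

$$\tau'\le t+W\qquad\text{or}\qquad L(z_t)-L(z_{t+W})\ge c_1/W. \tag{7.12}$$

If $g(z_t)\ge\gamma$, this follows from Lemma 7.4(b). Otherwise (7.2) shows that $\log D_{z_t}\ge7\gamma/8$ on a ball of fixed radius.

Let $s_0$ be a large constant. In (7.7), $n\beta$ converges in law to a gamma variable. So with probability at least $2p$, where $p>0$ depends on $s_0$, the measure $P^{(t+1)}$ has an atom $\mu_1$ in that ball with mass at least $s_0/n$. On this event, let $\mu_{j+1}$ be the successor of $\mu_j$, and put

$$s_j=nP^{(t+j)}\{\mu_j\},\qquad\rho_j=\rho(z_{t+j},z_{t+j+1}).$$

Call stage $j$ *regular* if $t+j<\tau'$, if $\sum_{i=0}^{j-1}\rho_i\le\gamma/8$, and if the conclusion of Lemma 7.3 held for $\mu_1,\dots,\mu_{j-1}$. We show by induction that at every regular stage $j\le W$,

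$$s_j\ge s_0e^{\gamma(j-1)/4},\qquad\log D_{z_{t+j}}(\mu_j)\ge\gamma/2. \tag{7.13}$$

For any $z,\mu,\mu'$, Jensen's inequality gives

$$\log D_z(\mu')-\log D_z(\mu)\ge\kappa\operatorname{tr}[A_\mu\{J(\mu')-J(\mu)\}]\ge-\kappa\operatorname{tr}\{G_\mu J(\mu')\}.$$

Let $e_i=C(s_i^{-1/3}+\eta)$ be the bound in (7.5). If (7.13) holds before stage $j$, then $\sum_{1\le i<j}e_i\le Cs_0^{-1/3}+CW\eta$, which is as small as we wish for large $s_0$ and $n$. Hence

$$\log D_{z_{t+j}}(\mu_j)\ge7\gamma/8-\gamma/8-b_R\sum_{1\le i<j}e_i\ge\gamma/2 .$$

For $j\ge2$ we also have $s_j\ge s_{j-1}e^{\gamma/2}(1-e_{j-1})\ge s_{j-1}e^{\gamma/4}$. This proves (7.13).

The chance that the conclusion of Lemma 7.3 fails at some regular stage is at most $\sum_{j\ge1}C\exp\{-cs_0^{1/3}e^{\gamma(j-1)/12}\}$, which is below $1/2$ for large $s_0$. Stage $W$ cannot be regular, because (7.13) would give $s_W>n$. So with probability at least $p$, either $\tau'\le t+W$, or else $\tau'>t+W$ and $\sum_{j<W}\rho_j>\gamma/8$. In the second case, the Cauchy–Schwarz inequality and Lemma 7.4(c) give

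$$\frac{\gamma^2}{64W}\le\sum_{j<W}\rho_j^2\le C\{L(z_t)-L(z_{t+W})+CW\eta\}.$$

Since $W^2\eta\to0$, this proves (7.12).

*Step 3: counting windows.* Consider $BW$ consecutive windows of length $W$, where $B$ is an integer exceeding $2(L_0+1)/(pc_1)$. Count a window as successful if (7.12) holds, as it does automatically once $\tau'$ has occurred. The number of successes stochastically dominates a Binomial$(BW,p)$ variable. It therefore exceeds $pBW/2$ with probability tending to one.

If also $\tau'>BW^2$, then $L$ has decreased by at least $pc_1B/2-CBW^2\eta>L_0$, which is impossible. Thus $\tau'\le BW^2$ with probability tending to one, and (7.11) completes the proof. $\square$

### 7.5. Proofs of Theorem 5.1 and Proposition 5.2

To show that the chain stays near $f_0$, we need exponential posterior consistency. The proof is standard and uses a sieve of the kind in [19].

LEMMA 7.6. *For each $\epsilon>0$ there is $c_0>0$ such that $\Lambda_n\{\|f_z-f_0\|_1>\epsilon\}\le e^{-c_0n}$ with probability tending to one.*

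PROOF. Let $H=\lfloor\delta n/\log n\rfloor$. Let $\mathcal S_n$ be the event that $\kappa\le n$ and that the first $H$ sticks of $P$ leave mass at most $\epsilon/16$. Then

$$\Pi(\mathcal S_n^c)\le Ce^{-cn}+\{\alpha\log(16/\epsilon)\}^H/H!,$$

which is exponentially small. On $\mathcal S_n$, the function $\log K_\kappa$ is $Cn$-Lipschitz in $(\mu,\kappa)$. Discretizing the atoms, the weights and $\kappa$ covers the corresponding densities by $e^{C\delta n}$ balls of $L^1$ radius $\epsilon/4$. For large $n$, the constant in this exponent depends only on $m$.

For each ball with centre $h$ that meets $\{f:\|f-f_0\|_1>\epsilon\}$, reject if the empirical frequency of $\{h>f_0\}$ exceeds its $f_0$-probability by $\epsilon/8$. Both errors are at most $e^{-n\epsilon^2/32}$, by Hoeffding's inequality. For small $\delta$, the maximum $\phi_n$ of these tests satisfies $E\phi_n\to0$ and

$$E\big[(1-\phi_n)\Lambda_n\{\|f_z-f_0\|_1>\epsilon\}\big]\le e^{-n\epsilon^2/32}+\Pi(\mathcal S_n^c).$$

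Markov's inequality finishes the proof. $\square$

PROOF OF THEOREM 5.1. Take $c_0$ from Lemma 7.6, and apply Lemma 7.5 with $\epsilon'=c_0/5$ in place of $\epsilon$. Apply Lemma 7.4 once more, to the sweep from $z_\tau$. This gives a compact interval $I'$ and an event $\mathcal G$, of probability tending to one and determined by time $\tau+1$, on which:

- $\tau+1\le C\log^2n$ and $\kappa_\tau\in I$;
- sweep $\tau+1$ forms at most $2\sqrt n$ clusters;
- $z_{\tau+1}$ lies in $\mathcal Z=\{z:\kappa\in I',\ L(z)\le2\epsilon'\}$.

We next bound the law of the outcome of such a sweep, given its partition. Each new location has density at most $Cn^{2m}$ relative to $P_0$, because its log likelihood is $Cn$-Lipschitz. Likewise, on $I'$ the draw $\kappa'$ has conditional density at most $Cn$ relative to its prior.

If the locations and $\kappa'$ were instead drawn from their priors, step 4 would produce $\Pi$ conditioned on the event that $n$ draws from $P$ form clusters of the given sizes. If $a_j$ clusters have size $j$, that event has probability

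$$\frac{n!}{\alpha(\alpha+1)\cdots(\alpha+n-1)}\prod_j\frac{(\alpha/j)^{a_j}}{a_j!}\ge e^{-C\sqrt n\log n},$$

by the Ewens sampling formula [1]. So for each $u$, the law of $z_u$ restricted to $\mathcal G\cap\{\tau+1=u\}$ is at most $e^{C\sqrt n\log n}$ times the restriction of $\Pi$ to $\mathcal Z$.

By (7.4) and the law of large numbers for $\log f_0$, the likelihood ratio is at least $e^{-3\epsilon'n}$ throughout $\mathcal Z$, with probability tending to one. The restricted law is then at most $e^{4\epsilon'n}\Lambda_n$. Every later sweep preserves this bound. Summing over $u$ and using Lemma 7.6, we obtain, uniformly in $t\ge C\log^2n$,

$$\Pr\{\|f^{(t)}-f_0\|_1>\epsilon\}\le C(\log n)^2e^{4\epsilon'n-c_0n}+o(1)\to0 .$$

This proves (a).

Part (b) follows because $L^1$ distances between densities are at most two. A draw from the prior has $N(P)\le C\log n$ with probability tending to one, and its $\kappa$ lies in a compact interval with probability as close to one as desired. So (b) holds for that start too. $\square$

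PROOF OF PROPOSITION 5.2. The density $f_0$ is not uniform, since its extrinsic mean is unique. Its $L^1$ distance from the family of CW densities is therefore some $3\epsilon>0$. Use Step 1 of Lemma 7.5 with threshold $\epsilon^2/2$. By Pinsker's inequality, $\|f^{(\tau)}-f_0\|_1\le\epsilon$.

Let $v_t$ be the mass of $P^{(t)}$ away from the $t$-th successor of the initial atom, with $v_t=1$ if there is no such successor. For $t<\tau'=\min(\tau,\zeta)$,

$$E(v_{t+1}\mid\text{past})\le e^{\max I}v_t+\alpha/n .$$

Hence $\sum_{t\le c\log n}E(v_t;\,t\le\tau')\to0$ for small $c$. With probability tending to one, $v_t<\epsilon/2$, and so $\|f^{(t)}-f_0\|_1>2\epsilon$, for all $t\le\min(\tau',c\log n)$. Together with (7.11), this forces $\tau'>c\log n$. $\square$

### 7.6. Proof of Theorem 5.3

*Construction of $f_0$.* The Laplacian preserves the polynomials of degree at most two in $\omega(\cdot,o)$. The heat operator $\mathcal H$ at time $\sigma_0$ is therefore invertible on this space. For small $a>0$, put

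$$r=1-a\,\mathcal H^{-1}\big[\{1-\omega(\cdot,o)\}^2\big],\qquad f_0=rK(\cdot\,;o,\sigma_0).$$

At the initial state the gradient function is

$$D=\mathcal Hr=1-a\sin^4d_g(\cdot,o)\le1 .$$

Since $\int f_0\,dV=D(o)=1$, the function $f_0$ is a smooth positive density, and it differs from $K(\cdot\,;o,\sigma_0)$.

The mean of $J$ under $K(\cdot\,;\mu,\sigma)$ is $e^{-b\sigma}J(\mu)+(1-e^{-b\sigma})\mathrm{Id}/(m+1)$, where $b$ is the first positive eigenvalue of $-\Delta$. So $f_0$ has a unique extrinsic mean for small $a$. The same formula shows that $(\mu,\sigma)$ is identifiable and has nonsingular Fisher information.

Let $\ell_1(\mu,\sigma)=\int f_0\log K(\cdot\,;\mu,\sigma)\,dV$. Its derivatives at $(o,\sigma_0)$ are $\nabla D(o)=0$ and $\Delta D(o)=0$. As $\sigma\to\infty$, $K\to1$ uniformly. For $\sigma\le1$, the bound of Li and Yau [13] gives

$$K(x;\mu,\sigma)\le C\sigma^{-m}\exp\{-d_g^2(x,\mu)/(5\sigma)\}. \tag{7.14}$$

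Thus the maximization of $\ell_1$ is confined to a compact range of $\sigma$. The point $(o,\sigma_0)$ is its unique, nondegenerate maximum when $a=0$, and hence also for small $a$. The isometries fixing $o$ preserve $f_0$, so $o$ is critical for every $\ell_1(\cdot,\sigma)$. It is therefore the unique, nondegenerate maximum of $\ell_1(\cdot,\sigma)$ for all $\sigma$ near $\sigma_0$.

*The chain.* Put $\delta=n^{-1/3}$. With probability tending to one, the sample averages of $\log K$, of its first parameter derivatives, and of $K(\cdot\,;\mu,\sigma_0)/K(\cdot\,;o,\sigma_0)$ are within $\delta$ of their means, uniformly on any fixed compact parameter set. Condition on such data.

Let $\mu_t$ be the $t$-th successor of $o$, and let $v_t$ be the mass away from it. Let $u_{t+1}$ be the fraction of observations not allocated to $\mu_t$ in the next sweep.

Suppose that $\sigma_t$ is near $\sigma_0$ and $u_{t+1}\le\delta$. The log likelihood in step 2, divided by $n$, is then within $C\delta$ of $\ell_1(\cdot,\sigma_t)$ in the $C^1$ norm. Hence $d_g(\mu_{t+1},o)\le C\delta$, except with probability $n^Ce^{-cn\delta^2}$. The log likelihood in step 3, divided by $n$, is in turn within $C\delta$ of $\ell_1(o,\cdot)$ in the $C^1$ norm on a large compact interval. Outside that interval it lies a constant below its maximum, by (7.14) and the limit as $\sigma\to\infty$. So, with an exceptional probability of the same order,

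$$d_g(\mu_{t+1},o)+|\sigma_{t+1}-\sigma_0|\le C\delta. \tag{7.15}$$

The constant does not depend on the previous error, so (7.15) propagates from one sweep to the next.

If (7.15) holds at time $t$ and $v_t\le\delta$, then $D\le1$ gives $n^{-1}\sum_iK(X_i;\mu,\sigma_t)/f^{(t)}(X_i)\le1+C\delta$ for all $\mu$. Consequently,

$$E(u_{t+1}\mid\text{past})\le(1+C\delta)v_t,\qquad E(v_{t+1}\mid\text{past})\le(1+C\delta)v_t+\alpha/n .$$

Stop the chain when (7.15) fails or when $u_t$ or $v_t$ exceeds $\delta$. Since $v_0=0$, for $t\le n^{1/4}$ the expectations of $u_t$ and $v_t$ on the event of no earlier stop are at most $Cn^{-3/4}$. The probability of stopping by time $n^{1/4}$ is therefore at most $Cn^{1/4}n^{-3/4}/\delta+o(1)$, which tends to zero. Until the chain stops, $\|f^{(t)}-K(\cdot\,;o,\sigma_0)\|_1\le C\delta$. $\square$
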